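# Complete Stability of Two-Dimensional Cellular Neural Network Templates Is Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract**—A set of template parameters is called completely stable if all trajectories converge, on every finite two-dimensional array with constant boundary cells and for every constant gray-level input image. For one fixed, large neighborhood, this property is shown to be undecidable, both for the Discrete-Time Cellular Neural Network and for the continuous-time network of Chua and Yang. The feedback template can be held fixed. It can be symmetric in discrete time, and arbitrarily close to symmetric in continuous time. The result follows from a geometric one: every effectively closed subset of the unit square occurs as a plane section of the set of stable parameter vectors. The bias at which stability is lost can be a noncomputable number. If the neighborhood may grow with the instance, undecidability also holds for binary inputs and, with boundary outputs −1, for networks without input.

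## I. INTRODUCTION

The Cellular Neural Network (CNN) [1] is an array of identical first-order cells with local, translationally invariant connections. Its clocked counterpart with binary outputs is the Discrete-Time Cellular Neural Network (DTCNN) [2]. In both models, a feedback template, a control template and a bias define a network on arrays of every size. Such a network produces a final output image only if its trajectories settle. Deciding from the parameters whether they always do is the problem of complete stability.

Many partial answers are known. A CNN with a symmetric feedback template is completely stable [1], [3], and convergence results exist for several nonsymmetric classes [4]–[6]. On the other hand, an arbitrarily small asymmetry can cause oscillations [7]. A DTCNN with a symmetric feedback template reaches a fixed point or a cycle of period two [8].

Magnussen and Nossek [9] described the parameter space of the DTCNN geometrically. For binary inputs and a given neighborhood, finitely many hyperplanes cut this space into convex cones, and all parameter vectors in one cone behave identically. The stable parameter vectors therefore form a finite union of cones and their faces. The one operating mode left out of this description is that of unrestricted gray-level inputs ("continuous Mode I" in [9]).

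This work shows that no comparable description exists in that mode. For a fixed, sufficiently large neighborhood, the sections of the stability region include all effectively closed planar sets, in discrete and in continuous time. Consequently, no algorithmically checkable criterion recognizes all stable templates. This remains true within an arbitrarily small tolerance of one nominal parameter vector with symmetric feedback.

The closest earlier results concern other models or other questions. Turing universality of CNNs [10] is a statement about particular trajectories on an unbounded array. Convergence on all finite rings is undecidable for general cellular automata [11], where the rule is arbitrary. Stability is undecidable for discrete-time saturated linear systems with unstructured matrices [12]. None of these results covers the two models considered here. In spirit, the sections constructed below resemble the uncomputable phase diagrams of quantum spin systems [13]. Two tools are taken from tiling theory: closed paths that are forced to verify a tiling [14], [15], and the representation of real numbers by balanced sequences [16].

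The rest of this section defines the models. Section II reduces stability to the existence of cycles in a graph selected by the input image. Section III forces these cycles to perform a computation. Section IV proves the main results, and Section V concludes.

### Network Equations

The cell grid is a finite rectangle in $\mathbb Z^2$. The feedback template $a=(a_d)$ and the control template $b=(b_d)$ have an $r$-neighborhood if they vanish for $\|d\|_\infty>r$. The DTCNN obeys

$$y_c(k+1)=\mathrm{SGN}\Big(\sum_d a_d\,y_{c+d}(k)+\sum_d b_d\,u_{c+d}+i\Big)\tag{1}$$

with $\mathrm{SGN}(0)=1$. The CNN obeys

$$\dot x_c=-x_c+\sum_d a_d\,y_{c+d}+\sum_d b_d\,u_{c+d}+i,\qquad y_c=\tfrac12\big(|x_c+1|-|x_c-1|\big).\tag{2}$$

The inputs $u_c\in[-1,1]$ are constant in time. Outside the grid, outputs and inputs have constant values $e_Y,e_U\in[-1,1]$, which are arbitrary unless specified.

*Definition 1: [Complete stability]* The parameter vector $\mathbf p=(i,a,b)$ is completely stable if the trajectory converges for every grid, every input image and every initial state. In the *binary mode*, only the input values $\pm1$ are admitted.

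From now on, $x$, $y$ and $u$ are replaced by $(x+1)/2$, $(y+1)/2$ and $(u+1)/2$, so that inputs and outputs lie in $[0,1]$. Define the *drive* of cell $c$ by

$$h_c=\sum_d b_d\,u_{c+d}+j,\qquad 2j=i-\sum_d a_d-\sum_d b_d+\begin{cases}0&\text{(DTCNN)}\\1&\text{(CNN).}\end{cases}\tag{3}$$

Then (1) says that the next output is $1$ if $\sum_d a_dy_{c+d}+h_c\ge0$, and $0$ otherwise. Equation (2) becomes

$$\dot x_c=-x_c+\sum_d a_dy_{c+d}+h_c,\qquad y_c=\min\{1,\max\{0,x_c\}\}.$$

We write $\mathbf e_1=(1,0)$ and $\mathbf e_2=(0,1)$.

## II. STABILITY AND THE GRAPH OF LIVE CELLS

### Feedback Templates

Let $O\subset2\mathbb Z^2$ be a finite set with $O\cap(-O)=\emptyset$. The DTCNN is given the symmetric template $a^{\rm D}$, and the CNN the template $a^\varepsilon$, where for $o\in O$

$$a^{\rm D}_0=\tfrac32,\quad a^{\rm D}_{o}=a^{\rm D}_{-o}=-1,\qquad\qquad a^\varepsilon_{-o}=-(1+\varepsilon),\quad a^\varepsilon_{o}=-(1-\varepsilon).\tag{4}$$

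All other entries are zero. Throughout, $\varepsilon$ is an arbitrary rational number in $(0,1)$. The limiting template $a^0$ is symmetric.

*Definition 2: [Arcs, rings and live cells]* For each $o\in O$, an *arc* with step $o$ leads from $c$ to $c+o$. Two cells are *adjacent* if an arc joins them in either direction. A *ring* is a directed cycle in $2\mathbb Z^2$ of odd length $n\ge5$ whose cells are joined by no further arcs. A cell of the grid is *live* if $h_c\ge0$, and *dead* otherwise.

*Lemma 1: [Convergence on forests]* If the adjacency graph of the live cells has no cycle, then every trajectory converges, in both models.

*Proof:* A trajectory of the DTCNN is eventually periodic. Let $Z$ be the set of cells that are not constant on the periodic part, and let $c\in Z$. Let $\nu$ and $\nu'$ be the sums of the adjacent outputs when $c$ switches on and off, respectively. Then

$$h_c-\nu\ge0,\qquad h_c+\tfrac32-\nu'<0 .$$

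Thus $c$ is live and $\nu'-\nu>\frac32$, so $c$ has at least two adjacent cells in $Z$. A nonempty $Z$ would therefore contain a cycle of live cells.

In the CNN, all trajectories are bounded. A dead cell satisfies $\dot x_c\le-x_c+h_c$, so its output is zero after a finite time. From then on, the live cells obey

$$\dot x=-x-Wy+h'$$

with a constant vector $h'$. For adjacent cells, $\{W_{cd},W_{dc}\}=\{1+\varepsilon,1-\varepsilon\}$, and the other entries of $W$ vanish. On a forest one can choose numbers $\lambda_c>0$, edge by edge, such that $\lambda_cW_{cd}=\lambda_dW_{dc}$. As in [1], [5], put

$$E=\sum_c\lambda_c\Big(\tfrac12y_c^2+\tfrac12y_c(Wy)_c-h_c'y_c\Big).$$

At almost every time, either $0<x_c=y_c<1$ or $\dot y_c=0$. Hence $\dot E=-\sum_c\lambda_c\dot y_c^2$ almost everywhere. It follows that $E$ is constant on the limit set of the trajectory, and that $y$ is constant along every trajectory in this set. Such a trajectory solves $\dot x=-x+\text{const}$ and is bounded in both time directions, so it is an equilibrium.

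The limit set is connected. It thus suffices to show that there are finitely many equilibria. This holds if $I+W_S$ is nonsingular for every principal submatrix $W_S$, because each saturation pattern then admits at most one equilibrium.

Scaling by $\sqrt{\lambda_c}$ shows that $W_S$ is similar to $\sqrt{1-\varepsilon^2}$ times an adjacency matrix. If $I+W_S$ were singular, the rational number $z=1/(1-\varepsilon^2)$ would be the square of an algebraic integer, and hence an integer $z\ge2$. From $\varepsilon^2=(z-1)/z$, both $z-1$ and $z$ would be perfect squares, which is impossible.

Thus the live cells converge. The states of the dead cells then converge as well. ∎

The next lemma uses a mechanism familiar from competitive networks [7], [17].

*Lemma 2: [Oscillation on rings]* Suppose that all cells of a ring have the same drive $\eta\in(0,\frac12)$, and that all other cells adjacent to them keep the output zero. Then the ring has a trajectory of period two in the DTCNN. In the CNN, almost every initial state of the ring gives a nonconvergent trajectory.

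*Proof:* In the DTCNN, the states "all off" and "all on" alternate, since $\eta\ge0$ and $\eta+\frac32-2<0$.

In the CNN, with indices modulo $n$,

$$\dot x_l=-x_l-(1+\varepsilon)y_{l-1}-(1-\varepsilon)y_{l+1}+\eta .$$

At an equilibrium $x_l\le\eta<1$, so $y_l=\max\{0,x_l\}$. The outputs cannot all vanish. Suppose that $y_{l-1}=0<y_l$ for some $l$. Then $y_l=\eta-(1-\varepsilon)y_{l+1}$, and

$$x_{l+1}\le\eta-(1+\varepsilon)y_l=-\varepsilon\eta+(1-\varepsilon^2)y_{l+1}<y_{l+1}.$$

This forces $y_{l+1}=0$ and $y_l=\eta$. Now $0\ge x_{l-1}=\varepsilon\eta-(1+\varepsilon)y_{l-2}$ gives $y_{l-2}>0$. So every maximal run of positive outputs has length one and is preceded by exactly one zero. This is impossible for odd $n$.

Every equilibrium therefore lies in the open linear region. There the system matrix is circulant, with eigenvalues

$$-1-2\cos\varphi+2\sqrt{-1}\,\varepsilon\sin\varphi,\qquad\varphi\in\tfrac{2\pi}{n}\mathbb Z .$$

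None is zero, so $x_l\equiv\eta/3$ is the only equilibrium. For $\varphi=\pi(n-1)/n$, the real part is $2\cos(\pi/n)-1>0$. A convergent trajectory must thus lie in a fixed proper affine subspace at all sufficiently large integer times. The backward flow is Lipschitz for each fixed time, so the initial states of such trajectories form a null set. ∎

### Control Template

Let $D=-D$ be a finite subset of $2\mathbb Z^2\setminus\{0\}$. A set of cells *avoids* $D$ if no difference of two of its cells lies in $D$. Choose $\beta\in[10,11]$, and assign a *gain* $g(o)\in[-1,2]$ to each step $o\in O$. The control template and the bias are defined through (3) by

$$\begin{aligned}h_c={}&200\Big(u_c-1-u_{c+\mathbf e_2}-\sum_{d\in D}u_{c+d}\Big)+\beta-\sum_{o\in O}\big(\beta-g(o)\big)u_{c-o}\\&+3\Big(u_{c+\mathbf e_1}-\sum_{o\in O}u_{c-o+\mathbf e_1}\Big).\end{aligned}\tag{5}$$

The first term restricts the positions of the live cells. The last term lets a cell raise its own drive at the expense of its successor. The neighborhood depends only on $O$ and $D$.

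*Lemma 3: [Attainable live sets]*

(a) For every input image, the live cells avoid $D$, every cycle in their adjacency graph is a directed cycle, and every directed path of live cells has total gain at least $-4$.

(b) Let $c_1,\dots,c_n=c_0$ be a ring avoiding $D$, and put $g_l=g(c_l-c_{l-1})$. Let $\eta\in(0,\frac12)$. Suppose that there are $Q_1,\dots,Q_n=Q_0$ in $[0,3]$ with

$$g_l+Q_l-Q_{l-1}\ge\eta\qquad(l=1,\dots,n).\tag{6}$$

Then neither model is completely stable.

*Proof:* (a) The first term of (5) is nonpositive, and the remaining terms add up to at most $14$. A live cell $c$ therefore has $u_c\ge0.93$, and $u_{c+d}\le0.07$ for all $d\in D$. So $c+d$ is not live.

If arcs from two live cells entered $c$, then $h_c\le14-2\cdot8\cdot0.93<0$. In a cycle of live cells, each cell is thus entered by at most one arc of the cycle. There are as many arcs as cells, so the cycle is directed.

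Let $c_0,\dots,c_n$ be a directed path of live cells with gains $g_1,\dots,g_n$. Put $\delta_l=1-u_{c_l}$ and $q_l=u_{c_l+\mathbf e_1}$. Dropping nonpositive terms from (5) gives

$$0\le h_{c_l}\le g_l-200\,\delta_l+12\,\delta_{l-1}+3(q_l-q_{l-1}).$$

Summation yields $\sum_lg_l\ge-12\,\delta_0-3>-4$.

(b) Take a grid that contains the ring far from its boundary. Set

$$u_{c_l}=1,\qquad u_{c_l+\mathbf e_1}=\frac{Q_l}{3},\qquad u_{c_l+\mathbf e_2}=\frac{g_l+Q_l-Q_{l-1}-\eta}{200},\tag{7}$$

and set all other inputs in the grid to zero. These values lie in $[0,1]$, and the three kinds of pixels lie in different cosets of $2\mathbb Z^2$. The ring avoids $D$, and $c_{l-1}$ is its only cell in $c_l-O$. Hence $h_{c_l}=\eta$.

Every other grid cell in $2\mathbb Z^2$ has input zero and is dead. If it starts with output zero, it keeps this output. Lemma 2 now applies. ∎

## III. CYCLES THAT PERFORM A COMPUTATION

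### Scanning a Rectangle

A Wang tile is a unit square with colored edges. One color, $\#$, is distinguished. A *framed rectangle* is a rectangular array of tiles in which touching edges have equal colors, and exactly the outer edges have the color $\#$. We use the classical simulation of Turing machines by tiles in the following form.

*Theorem 1: [Computation by tiles]* Let $\Lambda$ be a recursively enumerable set of nonempty words over a finite alphabet $\Sigma$, and let $*\notin\Sigma$. From a Turing machine accepting $\Lambda$, one can compute a finite set of tiles, each carrying a letter of $\Sigma\cup\{*\}$, with two properties. The bottom row of every framed rectangle spells $*\,\omega\,{*}^l$ with $\omega\in\Lambda$ and $l\ge1$. Every $\omega\in\Lambda$ occurs in this way in a framed rectangle of even height.

*Proof:* This is the standard space-time construction, see for example [18]. The bottom row checks the input format and places the head. Successive rows carry successive configurations, and the top row requires an accepting state. The machine is taken to stay on a half-tape and to idle after accepting, so the height can be made even. ∎

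A tile $t$ *fits above* $s$ if the touching edges have the same color, different from $\#$, and the two tiles agree on which of their west and east edges have the color $\#$. The relation *fits right of* is defined in the same way, with agreement on the north and south edges. Neighboring tiles of a framed rectangle fit.

Consider a scanner moving in $\mathbb Z^2$. Its states are $(t,\rightarrow)$ and $(t,\leftarrow)$ for each tile $t$, and a descent state $\downarrow$. Its moves are listed in Table I.

**TABLE I. Moves of the Scanner**

| Move | From | To | Displacement | Condition |
|---|---|---|---|---|
| 1 | $(s,\rightarrow)$ | $(t,\rightarrow)$ | $\mathbf e_1$ | $t$ fits right of $s$ |
| 2 | $(s,\leftarrow)$ | $(t,\leftarrow)$ | $-\mathbf e_1$ | $s$ fits right of $t$ |
| 3 | $(s,\rightarrow)$ | $(t,\leftarrow)$ | $\mathbf e_2$ | east edge of $s$ is $\#$, $t$ fits above $s$ |
| 4 | $(s,\leftarrow)$ | $(t,\rightarrow)$ | $\mathbf e_2$ | west edge of $s$ is $\#$, $t$ fits above $s$ |
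| 5 | $(s,\leftarrow)$ | $\downarrow$ | $-\mathbf e_2$ | west and north edges of $s$ are $\#$ |
| 6 | $\downarrow$ | $\downarrow$ | $-\mathbf e_2$ | none |
| 7 | $\downarrow$ | $(t,\rightarrow)$ | $0$ | west and south edges of $t$ are $\#$ |

Move 1 is labeled with the letter of $t$ if the south edge of $t$ is $\#$. In all other cases the label is $*$. A walk is *closed* if it is nonempty and returns to its initial site and state; it is then read cyclically. It is *consistent* if, whenever it carries a tile $s$ at a site $v$ and a tile $t$ at $v+\mathbf e_2$, at any two times, $t$ fits above $s$.

*Lemma 4: [Closed walks]*

(a) Every consistent closed walk contains consecutive moves that spell a word of $\Lambda$.

(b) For each $\omega\in\Lambda$, there is a consistent closed walk of odd length that spells $\omega\,{*}^l$ with $l\ge4$. Its pairs (site, state) are distinct, and no moves other than its own join two of them.

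*Proof:* (a) A closed walk without the state $\downarrow$ never moves down, and hence never moves up. It would consist of moves 1 only or of moves 2 only, which is impossible. A closed walk cannot consist of moves 6 only, either. So it contains a move 7. Follow it from there to the next move 5.

This part of the walk traverses rows in alternating directions, each directly above the preceding one. Each row has the color $\#$ at its two ends and on none of its inner vertical edges. All south edges of the first row are $\#$, and so are all north edges of the last row.

Two consecutive rows have one end in the same column and extend from it to the same side. If their lengths differed, the other end tile of the shorter row would be vertically adjacent to a tile of the longer row that has no $\#$ on the corresponding side. This contradicts consistency. The rows thus fill a rectangle, which is framed by consistency. By Theorem 1, the moves along the first row spell $\omega\,{*}^l$ with $\omega\in\Lambda$.

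(b) Take a framed rectangle for $\omega$, of width $w\ge|\omega|+2$ and even height $H$. Scan it row by row from the lower left to the upper left corner, descend along the left column, and close the walk by move 7. The length $wH+H-1$ is odd and at least $|\omega|+4$.

Each site carries one scanning state and at most one descent state. In a scanning state, the edges colored $\#$ determine which of the moves 1–5 is possible, so only one successor is present. In a descent state, only the target of move 6 is present above the bottom row, and only the target of move 7 in the bottom row. ∎

### Embedding into the Cell Grid

The cells are identical, so the state of the scanner has to be encoded in their positions.

*Lemma 5: [Cycles avoiding $D$]* From a Turing machine accepting $\Lambda$, one can compute sets $O$ and $D$ as in Section II and a labeling $O\to\Sigma\cup\{*\}$ with the following properties.

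(a) Every directed cycle avoiding $D$ contains a directed path whose steps spell a word of $\Lambda$ or its reversal.

(b) For each $\omega\in\Lambda$, some ring avoiding $D$ spells $\omega\,{*}^l$ with $l\ge4$.

*Proof:* A *type* is a state of the scanner together with a phase in $(\mathbb Z/3)^2$. A move adds its displacement to the phase. By Table I, no type returns to itself after one or two moves. Number the types $0,\dots,T$, and put

$$\pi(t)=2(10^t-1)\,\mathbf e_1,\qquad K=2\cdot10^{T+1}.\tag{8}$$

A vector of the form

$$Kv+\sum_tn_t\,\pi(t),\qquad v\in\mathbb Z^2,\quad n_t\in\mathbb Z,\quad\sum_tn_t=0,\quad|n_t|\le4,\tag{9}$$

determines $v$ and all $n_t$. Indeed, if two such expressions are equal, the first nonzero difference of the coefficients $n_t$ would have to be divisible by $10$.

Call a vector *regular* if it equals $Kv+\pi(t)-\pi(s)$ for some $v$, $s$ and $t$, where $s=t$ is allowed. For every move from type $s$ to type $t$ with displacement $v$, put the step $Kv+\pi(t)-\pi(s)$ into $O$, with the label of the move. By the uniqueness of (9), a step determines its move, and $O\cap(-O)=\emptyset$.

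Let $D$ consist of the following vectors and their negatives:

1. the sums of two or three elements of $O$ that are not regular;
2. the vectors $K\mathbf e_2+\pi(t)-\pi(s)$, where $s$ and $t$ carry tiles, the phase of $t$ is that of $s$ plus $\mathbf e_2$, and the tile of $t$ does not fit above the tile of $s$.

(a) Let $c_0,\dots,c_n=c_0$ be a directed cycle avoiding $D$. Every sum of two or three consecutive steps is a difference of its cells, and is therefore regular.

Let $s\to t$ and $t'\to w$ be the moves of two consecutive steps. Regularity requires a cancellation in $\pi(t)-\pi(s)+\pi(w)-\pi(t')$. Hence either $t=t'$ or $w=s$, but not both. Call the junction *forward* in the first case and *backward* in the second.

If both kinds occur, then somewhere on the cycle a forward junction is followed by a backward one. The three moves involved have the form $s\to t$, $t\to w$, $s'\to t$. Modulo $K\mathbb Z^2$, their steps add up to

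$$\pi(w)+\pi(t)-\pi(s)-\pi(s').$$

No type returns to itself after one or two moves, so nothing cancels. The sum is not regular, a contradiction.

Suppose that all junctions are forward. Then the moves form a walk with types $t_l$ and sites $v_l$, where $v_0=0$, and

$$c_l=c_0+Kv_l+\pi(t_l)-\pi(t_0).$$

From $t_n=t_0$ and $c_n=c_0$ we get $v_n=0$, so the walk is closed. It is consistent because the cycle avoids the vectors in 2. Lemma 4(a) gives the required path.

If all junctions are backward, apply this argument to $-c_n,\dots,-c_0$. This cycle also avoids $D$, and it has the same steps in reverse order.

(b) Take the walk of Lemma 4(b), with each phase equal to the site modulo $3$, and place the cells at $Kv_l+\pi(t_l)$. They are distinct and lie in $2\mathbb Z^2$. Their differences are regular, so none occurs in 1. By the uniqueness of (9), a difference occurring in 2 would violate consistency, and an additional arc would be an additional move. Thus the cells form a ring avoiding $D$. ∎

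## IV. GEOMETRY OF THE STABILITY REGION

### Sections of the Parameter Space

*Definition 3: [Effectively closed set]* A set $S\subseteq[0,1]^m$ is effectively closed if it is obtained from the cube by removing a recursively enumerable family of open boxes with rational corners.

Rational polygons, the Cantor set and the Sierpiński carpet are examples.

Fix such a set $S$ and an alphabet $\Sigma$. Let $\beta\in[10,11]$ and the gains of the letters of $\Sigma\cup\{*\}$ be affine functions of $\theta\in[0,1]^m$ with rational coefficients. All gains are required to lie in $[-1,2]$, and the gain of $*$ to be at least $1$. The gain of a word is the sum of the gains of its letters. A *factor* of a word is a block of consecutive letters. Put

$$P(\omega)=\{\theta\in[0,1]^m:\text{every factor of }\omega\text{ has gain}\ge-4\},$$

$$\Lambda=\{\omega\in\Sigma^+:P(\omega)\cap S=\emptyset\}.$$

The set $P(\omega)$ is a compact rational polytope. It misses $S$ exactly if finitely many of the removed boxes cover it, and for a given finite family this is decidable. So $\Lambda$ is recursively enumerable.

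Take $O$ and $D$ from Lemma 5, and give each step the gain of its label. Then (3)–(5) define a parameter vector $\mathbf p(\theta)$ for each model. It is affine in $\theta$, and its feedback template does not depend on $\theta$.

*Lemma 6: [Stability test]* The following holds in both models.

(a) If $\theta\in S$, then $\mathbf p(\theta)$ is completely stable.

(b) If all prefixes of some $\omega\in\Lambda$ have gain in $[-1,1]$ at $\theta$, then $\mathbf p(\theta)$ is not completely stable.

*Proof:* (a) Suppose that some input image produces a cycle of live cells. By Lemma 3(a), it is directed and avoids $D$. By Lemma 5(a), it contains a path spelling some $\omega\in\Lambda$ or its reversal. All subpaths have gain at least $-4$, so $\theta\in P(\omega)$. This contradicts $\theta\in S$. Hence Lemma 1 applies to every input image.

(b) Take the ring of Lemma 5(b), with gains $g_1,\dots,g_n$ beginning at the first letter of $\omega$. Put

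$$\eta=\frac1{4n},\qquad Q_0=0,\qquad Q_l=\max\{0,\;Q_{l-1}+\eta-g_l\}.$$

Then (6) holds. While $\omega$ is being read, $Q_l$ is the largest sum of the values $\eta-g$ over a possibly empty factor ending at position $l$. Every factor has gain at least $-2$, so $Q_l\le\frac94$. Each later step lowers $Q$ by at least $\frac34$ or sets it to zero. Hence $Q_n=0$, and Lemma 3(b) applies. ∎

*Theorem 2: [Universality of the stability region]* For every $m\ge1$, there are a neighborhood size $r$ and a set $O$ with the following property. Let the feedback template be $a^{\rm D}$ for the DTCNN, or $a^\varepsilon$ with any rational $\varepsilon\in(0,1)$ for the CNN. For every effectively closed $S\subseteq[0,1]^m$, there is an injective affine map $\theta\mapsto(i(\theta),b(\theta))$ with rational coefficients such that both templates have an $r$-neighborhood and, for all $\theta\in[0,1]^m$,

$$(i(\theta),a,b(\theta))\text{ is completely stable}\iff\theta\in S .$$

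The map does not depend on $\varepsilon$ or on the boundary values.

*Proof:* We first allow $O$ and $r$ to depend on $S$. Let $\beta=10$, and give $*$ the gain $1$. Let $\Sigma$ consist of letters $\tau^\pm$ with gains $\pm1$ and letters $\sigma_l^\pm$ with gains $\pm\theta_l$, for $l=1,\dots,m$. Lemma 6(a) settles the case $\theta\in S$.

Let $\theta\notin S$. Choose $n$ such that no point of $S$ lies within distance $6/n$ of $\theta$ in the maximum norm. Build a word $\omega$ from $2m$ blocks, one for each letter $\sigma_l^\pm$, in which this letter is written $n$ times. Before each $\sigma_l^+$, insert $\tau^-$ if the gain accumulated at $\theta$ is positive. Before each $\sigma_l^-$, insert $\tau^+$ if it is negative. All prefixes then have gain in $[-1,1]$ at $\theta$.

At another point $\theta'$, the block of $\sigma_l^\pm$ has gain at most $2\pm n(\theta_l'-\theta_l)$. If $\theta'\in P(\omega)$, this is at least $-4$ for both signs and every $l$. Hence $\|\theta'-\theta\|_\infty\le6/n$. It follows that $\omega\in\Lambda$, and Lemma 6(b) shows that $\mathbf p(\theta)$ is not completely stable.

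To remove the dependence on $S$, let $U_\nu$ be the union of the open rational boxes in $\mathbb R^m$ enumerated by the $\nu$th program. Put

$$I_\nu=\Big(\frac1{\nu+1},\frac1\nu\Big),\qquad S^*=[0,1]^{m+1}\setminus\bigcup_{\nu\ge1}I_\nu\times U_\nu .$$

This set is effectively closed. Apply the construction to it once, which fixes $O$ and $r$. For $S=[0,1]^m\setminus U_\nu$, fix the first coordinate at $2/(2\nu+1)\in I_\nu$.

Since $S^*$ is not the whole cube, its language contains a word with all letters $\sigma_l^+$. Each of them therefore labels a step, and the map is injective by (5). Finally, $\sum_da_d^\varepsilon$ does not depend on $\varepsilon$, so neither does the bias in (3). ∎

*Remark 1:* In the unstable case, the nonconvergent initial states of the CNN have positive measure. It suffices to start the cells of $2\mathbb Z^2$ outside the ring with negative states and to use Lemma 2. Theorem 2 therefore also holds if convergence is required only for almost all initial states.

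### Undecidability and Accuracy

The next statement uses the relative accuracy model of [9].

*Corollary 1: [Undecidability at every accuracy]* For each of the two models, there are a neighborhood size $r$ and a rational nominal vector $\mathbf p^0$ with symmetric feedback template such that the following holds. For every accuracy $\alpha>0$, the completely stable rational vectors $\mathbf p$ with

$$|p_\mu-p^0_\mu|\le\alpha\,|p_\mu^0|\quad\text{for all }\mu\tag{10}$$

do not form a recursively enumerable set. In particular, complete stability is undecidable. For the DTCNN, this remains true if the symmetric feedback template is kept exact.

*Proof:* Apply Theorem 2 with $m=1$ to the set obtained from $[0,1]$ by removing $I_\nu$ whenever the $\nu$th Turing machine halts. Then $\mathbf p(2/(2\nu+1))$ is completely stable exactly if this machine does not halt.

Let $\mathbf p^0$ consist of $i(0)$, $b(0)$, and $a^{\rm D}$ or $a^0$. For the CNN, use a fixed $\varepsilon\le\alpha$ in $\mathbf p(\theta)$. The entries of $b$ that depend on $\theta$ are at most $-8$. The bias is also negative, because $j$, $\sum_d a_d$ and $\sum_d b_d$ in (3) are negative. Hence (10) holds for all but finitely many $\nu$. The nonhalting machines are not recursively enumerable, which proves the claim. ∎

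*Remark 2:* Every sufficient stability condition whose certificates can be checked by an algorithm must therefore miss infinitely many stable templates of this neighborhood size. For the CNN, exact symmetry guarantees stability [1], [3], so the restriction $\varepsilon>0$ is necessary.

*Corollary 2: [Noncomputable critical bias]* For each of the two models, there are rational templates $a$ and $b$, a rational number $i_0$ and a noncomputable number $\Omega\in(0,1)$ such that, for $\theta\in[0,1]$, the vector $(i_0+2\theta,a,b)$ is completely stable if and only if $\theta\le\Omega$.

*Proof:* Let $\Omega=1-\sum4^{-\nu}$, summed over the halting machines $\nu\ge1$. This number is noncomputable. It is the limit of a computable nonincreasing sequence of rationals, so $S=[0,\Omega]$ is effectively closed.

Take $\beta=10+\theta$, and let the letters $\sigma$, $\tau$ and $*$ have the gains $\theta$, $\theta-1$ and $\theta+1$. Then only the constant term of (5) depends on $\theta$. Lemma 6(a) covers $\theta\le\Omega$.

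For $\theta>\Omega$, write $n>5/(\theta-\Omega)$ letters, choosing $\tau$ if the accumulated gain is positive and $\sigma$ otherwise. All prefixes have gain in $[-1,1]$ at $\theta$. At any $\theta'\le\Omega$, the whole word has gain at most $1-n(\theta-\Omega)<-4$. So it belongs to $\Lambda$, and Lemma 6(b) applies. ∎

### Other Operating Modes

For binary inputs and a fixed neighborhood, stability of the DTCNN is given by a finite table of cones and faces. Part (a) of the following theorem shows that this table cannot be computed from $r$. Part (b) shows that inputs are not the only source of undecidability.

*Theorem 3: [Binary mode and networks without input]* Let the neighborhood be part of the instance. In both models, complete stability of rational parameter vectors is undecidable

(a) in the binary mode, even for feedback templates of the form (4);

(b) for $b=0$ and unrestricted feedback templates, with boundary outputs $e_Y=-1$.

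*Proof:* (a) Given a Turing machine, let $\Lambda$ contain one word if it halts and be empty otherwise. Apply Lemma 5, and use (5) with $g\equiv\frac14$ and $\beta=10+\frac14$.

If the machine does not halt, Lemmas 3(a) and 5(a) exclude live cycles, and Lemma 1 gives stability. If it halts, apply Lemma 3(b) with $Q_l=0$ and $\eta=\frac14$. The input image (7) is then binary.

(b) See the Appendix. ∎

*Remark 3:* In (a), the quantity $\sum_da^{\rm D}_dy_{c+d}+h_c$ lies in $\frac14+\frac12\mathbb Z$ for binary signals. The parameter vector of the DTCNN is thus interior to one of the cones of [9], and the answer is the same throughout this cone.

## V. CONCLUSIONS

Complete stability on finite two-dimensional arrays with constant boundary cells has been studied as a property of points in the parameter space. With gray-level inputs and one fixed neighborhood, every effectively closed planar set occurs as a section of the stability region. Stability is therefore undecidable for the DTCNN and for the CNN, even arbitrarily close to a nominal template with symmetric feedback. With growing neighborhoods, it is also undecidable for binary inputs and, with boundary outputs $-1$, without inputs.

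The neighborhood in Theorem 2 is very large, and nothing is claimed for $r=1$ or $r=2$. Periodic boundary conditions are not covered. It also remains open whether one can decide if a feedback template is completely stable for all control templates and biases simultaneously.

## APPENDIX
## PROOF OF THEOREM 3(b)

Let $\Gamma$ be a finite alphabet with $\#\notin\Gamma$, and let $F:(\Gamma\cup\{\#\})^2\to\Gamma$. Define symbols on the quadrant $v\ge0$ by

$$f(v)=F(t(v)),\qquad t(v)=\big(f(v-\mathbf e_1),f(v-\mathbf e_2)\big),$$

with $f=\#$ outside the quadrant. The antidiagonals are the configurations of a cellular automaton with a two-cell neighborhood, and such automata simulate Turing machines [19]. It is therefore undecidable whether a given *halting symbol* occurs. We may assume that $f(v)$ records the parity of $v_1+v_2$. Then $t(v)$ differs between neighboring sites.

*Construction.* The types, in increasing order, are three markers $0,1,2$, the pairs in $(\Gamma\cup\{\#\})^2$, and five ring types $\rho_1,\dots,\rho_5$. Define $\pi$, $K$ and regular vectors as in Lemma 5. Let the lower left cell of the grid be $0$. *Block* $v$ is $Kv+[0,K)^2$, and its cell of type $t$ is $Kv+\pi(t)$. All other cells are *idle*. After rescaling, the outputs outside the grid are zero.

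A weight from type $s$ in block $v$ to type $t\ne s$ in block $v'$ means the template entry for the offset $K(v'-v)+\pi(t)-\pi(s)$ from source to target. By the uniqueness of (9), these entries can be chosen independently. Put $j=50$, and define the following *large* weights.

- A pair type $t=(f_1,f_2)$ receives from marker $0$ of its own block the weight $-100$ times the number of its entries different from $\#$.
- For $l=1,2$, it also receives weights from the block shifted by $-\mathbf e_l$. If $f_l=\#$, it receives $-100$ from marker $0$. Otherwise it receives $100$ from each pair type $s\ne t$ with $F(s)=f_l$.
- A ring type receives $-100$ from marker $0$ of its own block. It receives $50+\frac14$ from each pair type of this block whose value under $F$ is the halting symbol.

Add the *small* weights (4), with $\varepsilon=\frac12$, for the five steps $\pi(\rho_{l+1})-\pi(\rho_l)$, indices modulo $5$. Their absolute values add up to less than $12$. Finally, give every nonregular offset in $[0,K)^2$ the large weight $-Z$, where $Z$ exceeds $100$ plus the sum of the absolute values of all the preceding weights. All remaining entries vanish.

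*Idle cells.* Every idle cell receives the weight $-Z$ from a marker of its own block. Above the bottom row of the block, marker $0$ has this property. In the bottom row, identify positions with their first coordinates, and suppose that an idle position $0<x<K$ has no such marker.

Then $x$ is regular, so $x\equiv\pi(t)-\pi(s)\pmod K$ with $s\ne t$. Since $x$ is idle, $s\ne0$ and $x>\pi(1)$. Regularity of $x-\pi(1)$ requires a cancellation in $\pi(t)-\pi(s)-\pi(1)+\pi(0)$, which forces $t=1$. Hence $s\ge2$ and $x=K+\pi(1)-\pi(s)>\pi(2)$. But nothing cancels in $\pi(1)-\pi(s)-\pi(2)+\pi(0)$, so $x-\pi(2)$ is not regular. This is a contradiction.

*Dynamics.* Order the cells by rows from the bottom, and within a row from the left. Every large weight leads from an earlier to a later cell. Call $j$ plus the contribution of the large weights the *main input* of a cell. If it is eventually at least $50$, or at most $-50$, the output is eventually $1$, or $0$, in both models.

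The offset between two typed cells is regular, so only the weights listed for their types act between them. In particular, no large weight leads from a ring cell to a typed cell. Induction along the order now shows that the following holds after a finite time, for every initial state.

1. Markers have main input $50$ and are on.
2. Idle cells are off, because a marker inhibits them.
3. In block $v$, every pair cell other than $t(v)$ has main input at most $-50$ and is off.
4. The cell of type $t(v)$ has a constant main input in $50+100\mathbb Z$. It is on unless one of the pair cells exciting it is off or cut off by the boundary. In a grid of complete blocks it is on.
5. The ring cells of block $v$ have main input $\frac14$ if the cell of type $t(v)$ is on and $f(v)$ is the halting symbol. Otherwise they have main input $-50$ and are off.

If the halting symbol never occurs, all outputs settle on every grid, and the states converge.

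If it occurs at $v$, take a grid of complete blocks containing block $v$. Start all cells, except the ring cells with main input $\frac14$, at their final outputs. They keep these outputs. By the uniqueness of (9), the small weights connect a ring cell of block $v$ only to itself, to its two ring neighbors, and to positions with output zero. Lemma 2 with $n=5$ and $\eta=\frac14$ gives a nonconvergent trajectory.

Thus the template is completely stable exactly if the halting symbol does not occur. ∎
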